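\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tikz}
\usepackage{times}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{A Staircase Proof of Uniqueness for the Revealing Equilibrium of a Reputation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agents who choose a costly prosocial action and care about what it says of their motivation. Reiffers-Masson and Sundaresan characterized the mean field equilibrium of this game when all actions are made public. We give a simpler proof of their theorem, in its setting of a quadratic cost and of motivations that fill an interval starting at zero. Uniqueness holds among revealing equilibria, those in which an action identifies the agent's motivation. The original proof has this restriction too, and we show that the claim is false without it. Our uniqueness argument uses no derivative, no integral and no regularity assumption. If there were two equilibrium strategies, a staircase drawn between their graphs would have infinitely many steps in a bounded interval, and the agents' incentives would prevent these steps from shrinking.
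\end{abstract}

\section{Introduction.}

An electricity provider that wants households to save power can publish how much each of them saves. A household then has two reasons to make an effort: it may value the saving itself, and it may want its neighbors to believe that it does. Building on B\'enabou and Tirole \cite{BT}, Reiffers-Masson and Sundaresan \cite{RS} model this situation as a game with a continuum of agents. They call the publication of all actions \emph{type-A feedback}.

The equilibrium is a fixed point in a space of functions, since actions respond to reputations and reputations are inferred from actions. Theorem~2 of \cite{RS} identifies this fixed point and asserts its uniqueness. The proof takes reputation to be a twice differentiable function of the action, imposes a monotonicity condition, and solves a differential equation. The theory of signaling games shows how such smoothness can be proved rather than assumed \cite{M,MvT}, at the price of a longer argument.

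Our goal is to show that the differential equation can be bypassed. We compare two equilibria through an agent who chooses between the same two actions in both, and who decides differently in each. Her intrinsic reward and her cost cancel from the comparison. What remains is a linear inequality between three reputations, and this inequality gives uniqueness.

\subsection{Organization and Main Results.}

Section \ref{sec:model} recalls the model. Section \ref{sec:main} states the theorem and contains its entire proof. Under a quadratic cost, and with types filling an interval that starts at zero, we obtain the explicit equilibrium of \cite{RS} and its uniqueness among revealing equilibria. Section \ref{sec:scope} is not needed for the proof. It checks that every equilibrium covered by the argument of \cite{RS} is revealing, and that uniqueness among all equilibria fails. Section \ref{sec:related} compares our argument with earlier ones, section \ref{sec:ext} gives two extensions, and section \ref{sec:conclusion} concludes. We do not revisit the threshold feedback also studied in \cite{RS}, whose equilibria are described by a scalar equation.

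\section{Model.}\label{sec:model}

We use the model of \cite{RS}, and index each agent by her intrinsic motivation. Table \ref{tab:notation} lists the symbols.

\begin{table}[t]
\caption{Main notations}\label{tab:notation}
\centering
\begin{tabular}{|l|l|}
\hline
{\it Symbol} & {\it Meaning}\\
\hline
$w\in\mathcal W$ & Type (intrinsic motivation), with cdf $F$.\\
$a(w)$ & Action chosen by type $w$.\\
$r(x)$ & Reputation attached to the action $x$.\\
$u(w,x)$ & Intrinsic reward net of cost, $wx-C(x)$.\\
$\beta$ & Weight of reputation in the utility.\\
\hline
\end{tabular}
\end{table}

\textbf{Agents and actions:} Each agent privately knows her type $w$. Types have cdf $F$ with support $\mathcal W$. A \emph{strategy} is a map $a:\mathcal W\to[0,+\infty)$. An action is \emph{used} if it lies in $a(\mathcal W)$.

\textbf{Reputational benefit:} The society observes an agent's action $x$ and forms an estimate $r(x)\geq 0$ of her type. An agent of type $w$ who chooses $x\geq 0$ receives
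\begin{equation}\label{eq:utility}
u(w,x)+\beta r(x),\qquad\text{where } u(w,x)\coloneqq wx-C(x).
\end{equation}

\begin{definition}
A pair $(a,r)$ is a mean field equilibrium if:
\begin{enumerate}
\item[(E1)] for every $w\in\mathcal W$, the action $a(w)$ maximizes \eqref{eq:utility};
\item[(E2)] for every used action $x$, we have $r(x)=\mathbb E[w\mid a(w)=x]$. If only one type uses $x$, this means that $r(x)$ is that type.
\end{enumerate}
The equilibrium is \emph{revealing} if $r(a(w))=w$ for every $w\in\mathcal W$.
\end{definition}

The cdf $G^*$ of $a(w)$ is then the fixed point of the best response map considered in \cite{RS}. We allow $r$ to take any nonnegative values at unused actions, and we assume no regularity of $a$ or $r$.

\medskip
\noindent\textbf{Assumption A:}
\begin{enumerate}
\item $C(x)=\frac12\alpha x^2$, and $\alpha,\beta>0$.
\item $\mathcal W=[0,+\infty)$, or $\mathcal W=[0,\bar w]$ with $\bar w>0$.
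\end{enumerate}
The second item is implicit in \cite{RS}, where a differential equation is integrated along a continuum of types starting from type $0$.

\section{Equilibrium for the type-A feedback scheme.}\label{sec:main}

The following is Theorem 2 of \cite{RS}, with the class of equilibria made explicit.

\begin{theorem}\label{thm:main}
Under assumption A, a revealing mean field equilibrium exists. All revealing equilibria have the same strategy, and hence the same $G^*$. The action of type $w$ is the unique solution $x\geq0$ of
\begin{equation}\label{eq:fixed}
x=\frac{w}{\alpha}+\beta\big(1-e^{-x/\beta}\big).
\end{equation}
The used actions form an interval, on which
\begin{equation}\label{eq:slope}
r'(x)=\alpha\big(1-e^{-x/\beta}\big).
\end{equation}
\end{theorem}

{\bf Remark}: The statement in \cite{RS} has the factor $\beta/\alpha$ in place of $\alpha$ in \eqref{eq:slope}. This is a misprint: equation (10) of that paper, with its constant $\zeta=-\alpha$, agrees with \eqref{eq:slope}.

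\begin{proof}
\textit{Step 1: Existence.} Let $\varphi(x)\coloneqq\alpha x-\alpha\beta(1-e^{-x/\beta})$. This is an increasing bijection of $[0,+\infty)$, and \eqref{eq:fixed} reads $\varphi(x)=w$. Take $r=\varphi$, which satisfies \eqref{eq:slope}. The derivative of \eqref{eq:utility} in $x$ is
\[
w-\alpha x+\beta\varphi'(x)=w-\varphi(x).
\]
So the unique best response of type $w$ is $\varphi^{-1}(w)$, and it earns the reputation $w$. This is a revealing equilibrium.\footnote{If $\mathcal W=[0,\bar w]$ and reputations are required to lie in $\mathcal W$, take $r=\min\{\varphi,\bar w\}$. This only makes unused actions less attractive.} In a revealing equilibrium the strategy determines $r$ on the used actions, so it remains to prove that the strategy is unique.

\medskip
\textit{Step 2: In a revealing equilibrium, $a$ is strictly increasing and continuous, and $a(0)=0$.} Let $V(w)$ be the equilibrium utility of type $w$. Any two types $v$ and $w$ can copy each other, so
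\begin{equation}\label{eq:copy}
(w-v)\,a(v)\leq V(w)-V(v)\leq (w-v)\,a(w).
\end{equation}
Hence $a$ is nondecreasing and $V$ is continuous. As $r(a(w))=w$, the increase is strict. For type $0$ we have $-C(a(0))=V(0)\geq\beta r(0)\geq0$, so $a(0)=0$.

Next, $\alpha a(w)\geq w$. Otherwise the type $v=\alpha a(w)<w$, by copying $w$, would both maximize $u(v,\cdot)$ and raise her reputation. Thus $a(w)$ is the larger root of the quadratic equation $u(w,x)+\beta w=V(w)$, that is,
\[
\alpha a(w)=w+\sqrt{w^2+2\alpha\big(\beta w-V(w)\big)}.
\]
This is continuous in $w$.

\medskip
\textit{Step 3: The staircase.} Suppose that $a$ and $b$ are the strategies of two revealing equilibria, and that $a(w_0)<b(w_0)$. We define types $w_0>w_1>w_2>\cdots\geq0$ by
\[
b(w_{n+1})=a(w_n),
\]
as in Figure \ref{fig:stairs}. Indeed, if $a(w_n)<b(w_n)$, the intermediate value theorem provides such a $w_{n+1}\in[0,w_n)$. Then $a(w_{n+1})<a(w_n)=b(w_{n+1})$, so the construction never stops.

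Fix $n\geq1$, and consider the two actions
\[
x=a(w_n)=b(w_{n+1}),\qquad y=a(w_{n-1})=b(w_n).
\]
In the first equilibrium they earn the reputations $w_n$ and $w_{n-1}$, and type $w_n$ chooses $x$. In the second they earn $w_{n+1}$ and $w_n$, and she chooses $y$. Therefore
\begin{equation}\label{eq:key}
\beta(w_{n-1}-w_n)\;\leq\; u(w_n,x)-u(w_n,y)\;\leq\;\beta(w_n-w_{n+1}).
\end{equation}
The steps never shrink, so $w_n\leq w_0-n(w_0-w_1)$. This is negative for large $n$, a contradiction. Hence $a\geq b$, and $a=b$ by symmetry.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95]
\draw[->] (0,0) -- (7.4,0) node[right] {type};
\draw[->] (0,0) -- (0,4.1) node[above] {action};
\draw[thick,domain=0:2.6,smooth,variable=\t] plot ({\t*\t},{1.5*\t});
\draw[thick,domain=0:2.6,smooth,variable=\t] plot ({\t*\t},{1.2*\t});
\node[right] at (6.76,3.9) {$b$};
\node[right] at (6.76,3.12) {$a$};
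\draw[blue,thick] (6,2.939) -- (3.84,2.939) -- (3.84,2.352) -- (2.458,2.352)
 -- (2.458,1.881) -- (1.573,1.881) -- (1.573,1.505) -- (1.007,1.505)
 -- (1.007,1.204) -- (0.644,1.204);
\draw[dotted] (6,2.939) -- (6,0) node[below] {$w_{n-1}$};
\draw[dotted] (3.84,2.352) -- (3.84,0) node[below] {$w_n$};
\draw[dotted] (2.458,1.881) -- (2.458,0) node[below] {$w_{n+1}$};
\draw[dotted] (3.84,2.939) -- (0,2.939) node[left] {$y$};
\draw[dotted] (2.458,2.352) -- (0,2.352) node[left] {$x$};
\end{tikzpicture}
\caption{The staircase between two strategies. Its steps must shrink to fit in $[0,w_0]$, and \eqref{eq:key} forbids this.}
\label{fig:stairs}
\end{figure}

\section{Scope of the uniqueness claim.}\label{sec:scope}

The statement in \cite{RS} speaks of a unique equilibrium without qualification. We now compare it with Theorem \ref{thm:main}.

\subsection{Conditions under which an equilibrium is revealing.}

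The proof in \cite{RS} begins by imposing the first condition below, which is equation (7) there. Theorem \ref{thm:main} therefore covers every equilibrium that this proof covers. The other two conditions correspond to two further readings of the model. The second holds when (E2) defines the reputation of every action. The third uses the standing assumption of \cite{RS} that best responses are unique.

\begin{proposition}\label{prop:scope}
Under assumption A, an equilibrium $(a,r)$ is revealing if any one of the following holds:
\begin{enumerate}
\item For every $w\in\mathcal W$, the derivative $r'(a(w))$ exists and $w=\alpha a(w)-\beta r'(a(w))$.
\item The used actions form an interval with more than one point.
\item $\mathcal W=[0,+\infty)$, $r$ is continuous, and every type has a unique best response.
\end{enumerate}
\end{proposition}

\begin{proof}
By (E2), it suffices to show that $a$ is injective. It is nondecreasing, because \eqref{eq:copy} uses only (E1).

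Case 1: The condition expresses $w$ as a function of $a(w)$.

Case 2: Suppose that several types use $x$. They form an interval, and $F$ has full support on $\mathcal W$, so two of them satisfy $p<r(x)<q$. A used action $y>x$ has $r(y)\geq q$. The types at $x$ do not prefer $y$, so $C(y)-C(x)\geq\beta(q-r(x))$. A used action $y<x$ has $r(y)\leq p$. The types at $y$ do not prefer $x$, so $C(x)-C(y)\geq\beta(r(x)-p)$. Thus $x$ is isolated among the used actions, a contradiction.

Case 3: Since $r$ is continuous, the one-sided limits of $a$ at $w$ are best responses of type $w$. So $a$ is continuous. It is not equal to a constant $x$, because large types prefer $x+1$ to $x$. Hence case 2 applies.
\end{proof}

\subsection{The restrictions cannot simply be dropped.}

Let $F$ be uniform on $[0,1]$ and let $\alpha\beta>1$. Put $a\equiv0$, $r(0)=1/2$, and $r(x)=0$ for $x>0$. Type $w$ receives $\beta/2$, while any deviation yields at most $w^2/(2\alpha)<\beta/2$. This is an equilibrium, with unique best responses, that violates \eqref{eq:fixed}. So uniqueness among \emph{all} equilibria is false.

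Some condition on the support is also necessary. If all agents have the same type $w>0$, then the action $w/\alpha$ and the constant reputation $r\equiv w$ form a revealing equilibrium that violates \eqref{eq:fixed}.

\section{Related works.}\label{sec:related}

\textbf{The original proof:} The model and the formula \eqref{eq:fixed} are due to Reiffers-Masson and Sundaresan \cite{RS}, and Step 1 is a direct verification of their solution. For uniqueness, they substitute $r(a(w))=w$ into the first order condition, differentiate it, solve the resulting equation and fit a boundary condition. This follows the method of \cite{BT}. Their calculation can be shortened by solving $\beta r'+r=\alpha x$ directly. It still presupposes that $r$ is differentiable and that the used actions fill an interval. For strategies already known to be continuous, strictly increasing and zero at zero, our uniqueness proof is Step 3 alone.

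\medskip
\noindent\textbf{Signaling games:} Revealing equilibria are called separating in the literature that starts with Spence \cite{S}. The standard way to prove their uniqueness without assuming smoothness is due to Mailath \cite{M}, and was extended by Mailath and von Thadden \cite{MvT}. One proves that the strategy is continuous, then that it is differentiable, and finally that an initial value problem has only one solution. Here that problem is $a'=\beta/(\alpha a-w)$ with $a(0)=0$, which is singular at its initial point. The recent treatment by Frankel and Kartik \cite{FK}, for a different class of costs, follows the same plan. The network approach of Lee, M\"uller and Vermeulen \cite{LMV} also leads to a differential equation.

Step 2 is a short version of the first of these three stages. Its conclusions are classical, and \eqref{eq:copy} is the familiar incentive inequality of mechanism design \cite{My}. Our contribution is to replace the other two stages by \eqref{eq:key}. Combining two incentive constraints is a standard device, but we do not know of an earlier use of the staircase between two equilibria.

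\medskip
\noindent\textbf{Other related works:} It is well known that pessimistic beliefs at unused actions can sustain pooling, as in section \ref{sec:scope}, and that a jump in reputation requires a gap in the used actions. See Cho and Sobel \cite{CS} for refinements that select among such equilibria.

\section{Discussion and extensions.}\label{sec:ext}

\noindent\textbf{Other cost functions.} Step 3 makes no use of the form of $u$. For an arbitrary real function $u(w,x)$, at most one continuous and strictly increasing strategy with $a(0)=0$ can therefore belong to a revealing equilibrium.

\medskip
\noindent\textbf{Non-linear reputational benefit.} The authors of \cite{RS} propose to replace the reputation by $\mathbb E[s(w)\mid a(w)=x]$, and expect this to require a careful study of their differential equation. For uniqueness no such study is needed. Keep assumption A and $r\geq0$, and let $s$ be continuous and strictly increasing with $s(0)=0$. Call an equilibrium revealing if $r(a(w))=s(w)$ for all $w$. Step 2 holds with $\beta s(w)$ in place of $\beta w$. Inequality \eqref{eq:key} then shows that the positive differences $s(w_n)-s(w_{n+1})$ are nondecreasing, which contradicts $s\geq0$. So there is at most one revealing equilibrium strategy. We do not address existence in this case.

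\section{Conclusions.}\label{sec:conclusion}

We have reproved the characterization of the type-A equilibrium in \cite{RS}, for a quadratic cost and an interval of types starting at zero. Existence takes one differentiation. Uniqueness among revealing equilibria takes the incentive constraints and the intermediate value theorem. The smoothness and monotonicity assumed in the original proof come out as conclusions.

\end{document}
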